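\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\qed}{\hfill$\Box$}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Analysis of Multistage Stochastic Mirror Descent for Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the accuracy bound of Bekri, Ilandarideva, Juditsky and Perchet for sparse recovery by multistage Composite Stochastic Mirror Descent (CSMD). It consists of one pathwise inequality, one exponential moment estimate and one induction, which cover both phases of the method, with or without minibatches. The only tail bound we use is the Markov inequality. The argument also gives more than the original statement: it holds at every confidence level, and it shows that the extra factor in the minibatch bound disappears when smaller batches are used.
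\end{abstract}

\section{Introduction}
The motivating problem is to recover a vector $x_*\in\bR^n$ with at most $s\ll n$ nonzero entries from i.i.d.\ observations of the Generalized Linear Regression model
\begin{equation}\label{glr}
\eta_i=\mathfrak r(\phi_i^Tx_*)+\sigma\xi_i,\qquad i=1,\dots,N,
\end{equation}
with random regressors $\phi_i$, centered noises $\xi_i$ independent of them, and a nondecreasing activation $\mathfrak r$. If $\mathfrak s'=\mathfrak r$, $\omega=(\phi,\eta)$ and $G(x,\omega)=\mathfrak s(\phi^Tx)-\eta\phi^Tx$, then $x_*$ solves the Stochastic Optimization problem
\begin{equation}\label{so}
\min_{x\in X}\big[g(x)=\bE\{G(x,\omega)\}\big].
\end{equation}
For smooth problems of this form, Bekri, Ilandarideva, Juditsky and Perchet \cite{BIJP} proposed the multistage algorithm CSMD-SR. Their main result \cite[Theorem 2.1]{BIJP} says that, with high probability, its error first decays linearly and then at the rate $N^{-1/2}$. Our purpose is to prove this theorem more simply.

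\paragraph{Existing approaches and related works.}
Restarting mirror descent on shrinking balls is a standard way to exploit growth of the objective \cite{JN14}; it was applied to $\ell_1$-penalized sparse recovery in \cite{ANW}. The routines of \cite{JKT,IJLL,FJL} replace the penalty by thresholding, and their stages are analyzed in expectation, so these works do not yield the deviation bound for CSMD-SR.

The only proof of that bound known to us is the original one. It splits the error of a stage into three random sums. Two are handled by tail bounds for sub-Gaussian martingales and for sums of squares, and the third by Bernstein's martingale inequality with peeling over the random variance \cite[Lemmas A.1, A.2]{BIJP}. Minibatches require a further concentration result, for norms of sums of random vectors \cite[Lemma A.3]{BIJP}. As is usual in non-Euclidean minibatching (cf.\ \cite{DGSX}), this costs a factor depending on the norm. Three separate inductions then treat the preliminary phase and the two versions of the asymptotic phase \cite[Lemmas A.4--A.6]{BIJP}.

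\paragraph{Principal contributions.}
From \cite{BIJP} we keep the restart scheme and the splitting of the stochastic gradient into its value at $x_*$ and a cocoercive increment. Three observations replace the six lemmas.
\begin{itemize}
\item The increment enters the error through a bounded \emph{nonnegative} variable with a \emph{negative} coefficient. If this variable is left uncentered, the inequality $e^{-3u/4}\le 1-u/2$ on $[0,1]$ controls it. No random variance appears, so there is nothing to peel, and the condition $t\gtrsim\sqrt{\ln N}$ on the confidence parameter is not needed.
\item The norm of the averaged noise need not be estimated. An auxiliary mirror descent, run inside each batch, charges the error to individual observations. Batches are thus treated exactly as single observations are.
\item Every stage, of either phase, then halves the radius by the same computation.
\end{itemize}
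The devices themselves have precedents. The first is the one behind the multiplicative Chernoff bound, and working with the exponential moment of the whole one-step error is in the spirit of \cite{LNNEN}. The auxiliary sequence is due to Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS}. Closest to our use of it is \cite[Lemma 1]{IJLL}, which shows that, in expectation, minibatching costs no norm-dependent factor; inequality \eqref{ghost} below is a pathwise counterpart of that lemma.

\paragraph{Organization and notation.}
Section \ref{sec:main} contains the assumptions, the algorithm and the results. Section \ref{sec:glr} returns to model \eqref{glr}. The results of Section \ref{sec:main} are proved in Appendix \ref{sec:proofs}.

We work in a Euclidean space $E$ with a norm $\|\cdot\|$ whose conjugate is $\|\cdot\|_*$. The letter $c$ and the symbols $\lesssim$, $\asymp$ refer to positive absolute constants. We write $\vee$, $\wedge$ and $(\cdot)_+$ for maximum, minimum and positive part.

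\section{Multistage Mirror Descent for Sparse Stochastic Optimization}\label{sec:main}
\subsection{Problem statement}
The setting is that of \cite{BIJP}. The set $X\subset E$ in \eqref{so} is closed and convex. The functions $G(\cdot,\omega)$ and $g$ are convex and differentiable on $X$, and almost surely
\begin{equation}\label{lip}
\|\nabla G(x,\omega)-\nabla G(x',\omega)\|_*\le\nu\|x-x'\|\qquad\forall x,x'\in X.
\end{equation}
An oracle call at $x$ returns $\nabla G(x,\omega)$ for a fresh independent $\omega$, and $\bE\{\nabla G(x,\omega)\}=\nabla g(x)$. The $s$-sparse solution $x_*\in X$ satisfies, for some $\sigma_*>0$,
\begin{equation}\label{subg}
\nabla g(x_*)=0,\qquad \bE\big\{\exp\big(\|\nabla G(x_*,\omega)\|_*^2/\sigma_*^2\big)\big\}\le e.
\end{equation}

\subsection{The composite recursion}
For $\kappa>0$ put $F_\kappa(x)=\frac12g(x)+\kappa\|x\|$.

\paragraph{Proximal setup.}
Let $\theta$ be continuously differentiable and strongly convex with modulus $1$ on the unit ball of $\|\cdot\|$, with $\theta\ge\theta(0)=0$, and let $\Theta=\max_{\|z\|\le1}\theta(z)$. Then $\nabla\theta(0)=0$ and $\Theta\ge\frac12$. Given $x_0\in X$ and $R>0$, define on $Z=\{z\in X:\|z-x_0\|\le R\}$
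\[
\vartheta(z)=R^2\theta\big((z-x_0)/R\big),\qquad V(x,z)=\vartheta(z)-\vartheta(x)-\la\nabla\vartheta(x),z-x\ra,
\]
so that $V(x,z)\ge\frac12\|x-z\|^2$ and $V(x_0,z)\le\Theta R^2$. For a continuous convex $h$ let
\[
\Prox_h(u,x)=\argmin_{z\in Z}\{\la u,z\ra+h(z)+V(x,z)\}.
\]

\paragraph{CSMD algorithm.}
With step size $\gamma$, batch size $L\ge1$ and i.i.d.\ observations $\omega_i^\ell$, the recursion is
\[
x_i=\Prox_{\gamma\kappa\|\cdot\|}\Big(\frac\gamma L\sum_{\ell=1}^L\nabla G(x_{i-1},\omega_i^\ell),\;x_{i-1}\Big),\qquad i=1,\dots,m.
\]
Its output $\wh x=\frac1m\sum_{i=0}^{m-1}x_i$ is denoted $\mathrm{CSMD}(x_0,\gamma,\kappa,R,m,L)$.

\begin{proposition}\label{pr:stage}
Let $\|x_0-x_*\|\le R$ and $0<\gamma\le(4\nu)^{-1}$. For all $m,L\ge1$ and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{stage}
F_\kappa(\wh x)-F_\kappa(x_*)\le\frac{\kappa R}m+\frac{R^2(\Theta+3t)}{\gamma m}+\frac{\gamma\sigma_*^2}L\Big(5+\frac{12t}{mL}\Big).
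\end{equation}
\end{proposition}
In the minibatch bound of \cite[Proposition 2.1]{BIJP}, the noise term carries an additional factor $\Theta$.

\subsection{Main result: accuracy of the multistage algorithm}
Sparsity is used only through the Reduced Strong Convexity assumption of \cite{BIJP}.

\paragraph{Assumption [RSC].} For all $\kappa,\upsilon>0$ and $x\in X$,
\[
F_\kappa(x)-F_\kappa(x_*)\le\upsilon\quad\Longrightarrow\quad\|x-x_*\|\le\delta\,[\rho s\kappa+\upsilon/\kappa].
\]
In \cite{BIJP} this is phrased for random points; specializing to constant ones gives the form above. As there, $s\ge1$, $\delta\ge1$ and $\rho\nu\ge1$.\footnote{The last two conditions are invoked in the proof of \cite[Lemma A.4]{BIJP}. Some such normalization is necessary. If $x_*=0$, then [RSC] holds with $\delta=1$ and any $\rho>0$. As $\rho\to0$ the right-hand side of \eqref{rate} vanishes, while the stages have length one and return their initial point.}

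\paragraph{Algorithm CSMD-SR.}
The input is a point $\wh x^0\in X$, a bound $R\ge\|\wh x^0-x_*\|$, a confidence parameter $t>0$, a budget of $N$ oracle calls and an integer $b\ge1$. Set
\[
m_0=\lceil256\,\delta^2\rho s\nu(\Theta+3t)\rceil,\qquad R_*=10\,\delta\sigma_*\sqrt{\rho s/\nu},\qquad R_k=2^{-k}\big(R\vee\tfrac12R_*\big).
\]
Let $K_1$ be the least $k\ge0$ with $R_k<R_*$, so that
\begin{equation}\label{switch}
\tfrac12R_*\le R_{K_1}<R_*.
\end{equation}
Stage $k\ge1$ uses $q_km_0$ oracle calls, where $q_k$ depends on the phase.
\begin{description}
\item[Preliminary phase:] $k\le K_1$ and $q_k=1$.
\item[Asymptotic phase:] $k=K_1+j$ with $j\ge1$, and $q_k=4^jb$.
\end{description}
The stage computes $\wh x^k=\mathrm{CSMD}(\wh x^{k-1},\gamma_k,\kappa_k,R_{k-1},m_k,L_k)$ with
\[
\kappa_k=\frac{R_{k-1}}{8\delta\rho s},\qquad
(\gamma_k,m_k,L_k)=\begin{cases}\big((4\nu q_k)^{-1},\,q_km_0,\,1\big)&\text{(plain variant)},\\[2pt]
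\big((4\nu)^{-1},\,m_0,\,q_k\big)&\text{(minibatch variant)}.\end{cases}
\]
The output is $\wh x_N=\wh x^K$, where $K\ge0$ is the largest integer with $m_0\sum_{k=1}^Kq_k\le N$.

Note that $\kappa_{K_1+j}\asymp2^{-j}\sigma_*(\rho\nu s)^{-1/2}$. Thus the plain variant with $b=1$ is Algorithm 1 of \cite{BIJP}, and the minibatch variant with $b=\lceil\Theta\rceil$ is their Algorithm 2. Those algorithms prescribe the parameters up to absolute factors, which we have fixed. When the preliminary phase is empty, the asymptotic one starts from a radius of order $R_*$, as in \cite[Lemmas A.5, A.6]{BIJP}.

The numbers of completed stages of the two phases are at most
\[
\ov K_1=\Big(1+\log_2\frac R{R_*}\Big)_+\wedge\frac N{m_0}\qquad\text{and}\qquad\ov K_2=\Big(\log_4\frac N{bm_0}\Big)_+ .
\]

\begin{theorem}\label{th:main}
Let $t>0$, $N\ge1$ and $b\ge1$. For either variant, with probability at least $1-(\ov K_1+\ov K_2)e^{-t}$,
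\begin{align}
\|\wh x_N-x_*\|&\le 2^{1-N/(2m_0)}R\;\vee\;4R_*\sqrt{bm_0/N}\label{explicit}\\
&\lesssim R\exp\Big\{-\frac{cN}{\delta^2\rho\nu s(\Theta+t)}\Big\}+\delta^2\rho\sigma_*s\sqrt{\frac{b(\Theta+t)}N}.\label{rate}
\end{align}
\end{theorem}

\begin{remark}
The choices $b=1$ (plain) and $b=\lceil\Theta\rceil$ (minibatch) give the two assertions of \cite[Theorem 2.1]{BIJP}, without the restriction $t\gtrsim\sqrt{\ln N}$. One may also take $b=1$ in the minibatch variant. It then obeys the same bound as the plain one while computing only $m_0$ proximal mappings per stage. The loss of $\sqrt\Theta$ discussed in \cite[Remark 2.1]{BIJP} is therefore avoidable.
\end{remark}

\section{Application to sparse generalized linear regression}\label{sec:glr}
Consider model \eqref{glr} with $n\ge3$. Suppose that $\|\phi\|_\infty\le\ov\nu$, $\bE\{\phi\phi^T\}\succeq\kappa_\Sigma I$ with $\kappa_\Sigma>0$, $\bE\{e^{\xi^2}\}\le e$, and that the difference quotients of $\mathfrak r$ lie in $[\underline r,\ov r]$ with $\underline r>0$. We use $\|\cdot\|=\|\cdot\|_1$ and $\theta(x)=\frac{e\ln n}p\|x\|_p^p$, $p=1+1/\ln n$. This function is strongly convex with modulus $1$ on the unit $\ell_1$-ball, and $\Theta\le e\ln n$ \cite[Section 5.7.1]{JN11}.

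\begin{proposition}
For either variant with $b=1$ and the parameters given below, with probability at least $1-(\ov K_1+\ov K_2)e^{-t}$,
\[
\|\wh x_N-x_*\|_1\lesssim R\exp\Big\{-\frac{c\,\underline r\kappa_\Sigma N}{\ov r\,\ov\nu^2s(\ln n+t)}\Big\}+\frac{\sigma\ov\nu s}{\underline r\kappa_\Sigma}\sqrt{\frac{\ln n+t}N}.
\]
\end{proposition}
{\bf Proof.} Since $\nabla G(x,\omega)=\phi[\mathfrak r(\phi^Tx)-\mathfrak r(\phi^Tx_*)-\sigma\xi]$, conditions \eqref{lip} and \eqref{subg} hold with $\nu=\ov r\,\ov\nu^2$ and $\sigma_*=\sigma\ov\nu$. Put $z=x-x_*$ and $\mu=\underline r\kappa_\Sigma$. Integrating $\nabla g$ along $[x_*,x]$ gives $g(x)-g(x_*)\ge\frac\mu2\|z\|_2^2$, and sparsity gives $\|x\|_1-\|x_*\|_1\ge\|z\|_1-2\sqrt s\|z\|_2$. Hence
\[
F_\kappa(x)-F_\kappa(x_*)\ge\kappa\|z\|_1+\tfrac\mu4\|z\|_2^2-2\kappa\sqrt s\|z\|_2\ge\kappa\|z\|_1-4s\kappa^2/\mu .
\]
This is [RSC] with $\delta=1$ and $\rho=4/\mu$. As $\kappa_\Sigma\le\ov\nu^2$, we have $\rho\nu\ge1$, and Theorem \ref{th:main} applies.\qed

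\medskip
For minibatches this saves a factor $\sqrt{\ln n}$ in the second term of \cite[Proposition 3.2]{BIJP}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Two classical inequalities}
Both facts below are also used in \cite{BIJP}. We recall their proofs for completeness.

\paragraph{Three-point inequality \cite{CT}.} If $x^+=\Prox_h(u,x)$, then for all $z\in Z$
\begin{equation}\label{three}
\la u,x^+-z\ra+h(x^+)-h(z)\le V(x,z)-V(x^+,z)-V(x,x^+).
\end{equation}
Indeed, the right-hand side equals $\la\nabla\vartheta(x^+)-\nabla\vartheta(x),z-x^+\ra$, so \eqref{three} is the optimality condition for $x^+$.

\paragraph{Cocoercivity (cf.\ \cite{BH,PV}).} Let $x\in X$, $w\in X-X$ and $d=\nabla G(x,\omega)-\nabla G(x_*,\omega)$. Under \eqref{lip},
\begin{equation}\label{coco}
\la d,w\ra^2\le\nu\|w\|^2\la d,x-x_*\ra.
\end{equation}
To see this, work in the affine hull of $X$; by continuity, it suffices to treat a pair $x,x_*$ of interior points. If $G(\cdot,\omega)$ is $C^2$, then $d=H(x-x_*)$, where $H$ is the average of the Hessian over $[x_*,x]$. We have $H\succeq0$ and $\la Hw,w\ra\le\nu\|w\|^2$, so \eqref{coco} follows from the Cauchy--Schwarz inequality for $H$. The general case follows by mollification, which preserves convexity and \eqref{lip} near the segment.

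\subsection{Proof of Proposition \ref{pr:stage}}
Put $\beta=\gamma/L$. Recall that $Z$ contains $x_*$ and has diameter at most $2R$.

\paragraph{1$^o$. One iteration.} Fix $i$, write $x=x_{i-1}$, $x^+=x_i$, and for $\ell=1,\dots,L$ let
\[
\zeta_\ell=\nabla G(x_*,\omega_i^\ell),\qquad d_\ell=\nabla G(x,\omega_i^\ell)-\zeta_\ell,\qquad a_\ell=\la d_\ell,x-x_*\ra.
\]
By convexity and \eqref{lip}, $0\le a_\ell\le4\nu R^2$. Inequality \eqref{three} with $z=x_*$ reads
\begin{equation}\label{prox}
\beta\sum_\ell\la d_\ell+\zeta_\ell,x^+-x_*\ra+\gamma\kappa(\|x^+\|-\|x_*\|)\le V(x,x_*)-V(x^+,x_*)-V(x,x^+).
\end{equation}
We spend one half of $V(x,x^+)$ on the $d_\ell$ and the other half on the $\zeta_\ell$.

By \eqref{coco}, $\la d_\ell,x-x^+\ra\le\frac14a_\ell+\nu\|x-x^+\|^2$. Since $\beta L\nu\le\frac14$, this gives
\begin{equation}\label{incr}
\beta\sum_\ell\la d_\ell,x_*-x^+\ra\le\tfrac12V(x,x^+)-\tfrac34\beta\sum_\ell a_\ell.
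\end{equation}

Next define, for the analysis only, $y_0=x$ and $y_\ell=\Prox_0(2\beta\zeta_\ell,y_{\ell-1})$. Apply \eqref{three} to this step with $z=x^+$, and add the bound $2\beta\la\zeta_\ell,y_{\ell-1}-y_\ell\ra\le V(y_{\ell-1},y_\ell)+2\beta^2\|\zeta_\ell\|_*^2$. We get
\[
2\beta\la\zeta_\ell,y_{\ell-1}-x^+\ra\le V(y_{\ell-1},x^+)-V(y_\ell,x^+)+2\beta^2\|\zeta_\ell\|_*^2.
\]
This holds pathwise, so it does not matter that $x^+$ depends on the whole batch. Summing over $\ell$ and halving,
\begin{equation}\label{ghost}
\beta\sum_\ell\la\zeta_\ell,y_{\ell-1}-x^+\ra\le\tfrac12V(x,x^+)+\beta^2\sum_\ell\|\zeta_\ell\|_*^2.
\end{equation}

Add \eqref{prox}, \eqref{incr} and \eqref{ghost}, and then add $\frac\gamma2[g(x)-g(x_*)]$ to both sides. The result is
\begin{equation}\label{step}
\tfrac\gamma2[g(x)-g(x_*)]+\gamma\kappa(\|x^+\|-\|x_*\|)\le V(x,x_*)-V(x^+,x_*)+\sum_\ell W_{i\ell},
\end{equation}
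where
\[
W_{i\ell}=\underbrace{\tfrac12\beta[g(x)-g(x_*)]-\tfrac34\beta a_\ell}_{A}+\underbrace{\beta\la\zeta_\ell,x_*-y_{\ell-1}\ra}_{B}+\underbrace{\beta^2\|\zeta_\ell\|_*^2}_{D}.
\]

\paragraph{2$^o$. One observation.} Order the observations lexicographically in $(i,\ell)$, and let $\bE'$ be the conditional expectation given those which precede $\omega_i^\ell$. These determine $x$ and $y_{\ell-1}$. Therefore $\bE'\{B\}=0$ and
\[
\bE'\{a_\ell\}=\la\nabla g(x),x-x_*\ra\ge g(x)-g(x_*).
\]
Let $\lambda=(R^2+4\beta^2\sigma_*^2)^{-1}$.

On $[0,1]$ one has $e^{-3u/4}\le1-u/2$, by convexity and because $e^{-3/4}<\frac12$. As $\lambda\beta a_\ell\in[0,1]$,
\[
\bE'\{e^{-\frac34\lambda\beta a_\ell}\}\le1-\tfrac12\lambda\beta\,\bE'\{a_\ell\}\le e^{-\frac12\lambda\beta[g(x)-g(x_*)]},\qquad\text{i.e.,}\quad\bE'\{e^{\lambda A}\}\le1.
\]
Further, $e^u\le u+e^{u^2}$ for all real $u$ (use $e^u\le1+u+u^2$ for $u\le1$ and $u\le u^2$ for $u\ge1$; cf.\ \cite{LNS}). Also $(\lambda B)^2\le4\lambda^2R^2D\le4\lambda D$. Since $4\lambda\beta^2\sigma_*^2\le1$, the Jensen inequality and \eqref{subg} yield
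\[
\bE'\{e^{\lambda B}\}\le\bE'\{e^{4\lambda D}\}\le e^{4\lambda\beta^2\sigma_*^2},\qquad\bE'\{e^{\lambda D}\}\le e^{\lambda\beta^2\sigma_*^2}.
\]
By the H\"older inequality, these three bounds give
\begin{equation}\label{mgf}
\bE'\big\{\exp\big(\tfrac\lambda3[W_{i\ell}-5\beta^2\sigma_*^2]\big)\big\}\le1.
\end{equation}

\paragraph{3$^o$. Summation.} Applying \eqref{mgf} successively to the $mL$ observations, we see that $\exp\big(\frac\lambda3\sum_{i,\ell}[W_{i\ell}-5\beta^2\sigma_*^2]\big)$ has expectation at most $1$. By the Markov inequality, with probability at least $1-e^{-t}$,
\[
\sum_{i,\ell}W_{i\ell}\le5mL\beta^2\sigma_*^2+3t/\lambda=3tR^2+\beta^2\sigma_*^2(5mL+12t).
\]
On the other hand, summing \eqref{step} over $i$ and using the convexity of $F_\kappa$,
\[
\gamma m[F_\kappa(\wh x)-F_\kappa(x_*)]\le\gamma\kappa(\|x_0\|-\|x_m\|)+V(x_0,x_*)+\sum_{i,\ell}W_{i\ell}.
\]
Here $\|x_0\|-\|x_m\|\le R$ and $V(x_0,x_*)\le\Theta R^2$. Division by $\gamma m=\beta mL$ gives \eqref{stage}.\qed

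\subsection{Proof of Theorem \ref{th:main}}
\paragraph{1$^o$. Each stage halves the radius.} Fix $k$ and write $r=R_{k-1}$. In both phases and both variants,
\[
m_k\ge m_0\ge8\delta\vee12t,\qquad\gamma_km_k=\frac{m_0}{4\nu}\ge64\,\delta^2\rho s(\Theta+3t),\qquad\frac{\gamma_k}{L_k}=\frac1{4\nu q_k}.
\]
Moreover, $q_kr^2\ge R_*^2=100\,\delta^2\rho s\sigma_*^2/\nu$. Indeed, $r\ge R_*$ if $k\le K_1$, and $r\ge2^{-j}R_*$ if $k=K_1+j$, by \eqref{switch}.

Condition on the previous stages and suppose that $\|\wh x^{k-1}-x_*\|\le r$. By Proposition \ref{pr:stage} and [RSC] with $\kappa=r/(8\delta\rho s)$, with probability at least $1-e^{-t}$,
\[
\|\wh x^k-x_*\|\le\frac r8+\frac{\delta r}{m_k}+\frac{8\delta^2\rho s(\Theta+3t)}{\gamma_km_k}\,r+\frac{12\,\delta^2\rho s\sigma_*^2}{\nu q_kr}\le\frac r2=R_k,
\]
because each of the four terms is at most $r/8$. The number $K\le\ov K_1+\ov K_2$ is nonrandom. A union bound over the first stage that fails shows that $\|\wh x_N-x_*\|\le R_K$ with probability at least $1-Ke^{-t}$.

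\paragraph{2$^o$. Counting observations.} Among stages $1,\dots,K+1$, let $p$ be preliminary and $J$ asymptotic. Together they exceed the budget:
\[
p+b\sum_{j=1}^J4^j>N/m_0.
\]
If $p>N/(2m_0)$, then $K_1\ge1$, so $R_0=R$ and $R_K\le2^{1-p}R\le2^{1-N/(2m_0)}R$. Otherwise $J\ge1$ and $\frac43\,b\,4^J>N/(2m_0)$. In this case $K=K_1+J-1$, and \eqref{switch} gives $R_K<2^{1-J}R_*\le4R_*\sqrt{bm_0/N}$. This proves \eqref{explicit}. Substituting $R_*$ and $m_0\asymp\delta^2\rho s\nu(\Theta+t)$ gives \eqref{rate}.\qed

\end{document}
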